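# BALANCED TOTAL LEAST SQUARES: A CONVEX APPROACH TO ML ESTIMATION WITH NOISY INPUTS AND MANY OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies maximum likelihood (ML) estimation of a linear system with $m$ noisy inputs and $n\ge m$ outputs from $N$ samples, under Gaussian noises with known covariances. We introduce a convex relaxation that, when an eigenvalue gap is present, returns the ML estimate as a total least squares (TLS) solution with an optimized input covariance. Let $a$ be the smallest ratio of pilot power to input noise power. For bounded $n/N$, we prove that the relaxation is tight with high probability once $N\min(a,1)$ exceeds a constant multiple of $m$. This holds for every channel if $a$ is bounded below. It also holds for vanishing $a$ if all channel modes exceed the spectral detection threshold by a fixed margin. The pilot energy $Na\asymp m$ is of optimal order for isotropic pilots, since below it no estimator is appreciably better than zero in the worst case. In contrast, for bounded channels, isotropic pilots and $n\asymp N\gg m$, the balanced least squares (BLS) relaxation needs $Na$ of order $n$.

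**Index Terms**— Errors in Variables (EIV), Maximum Likelihood (ML), Total Least Squares (TLS), Balanced Least Squares (BLS), Convex Relaxation, Random Matrices.

## 1. INTRODUCTION

When noise enters a linear system together with a known pilot, the system response determines both the mean and the covariance of the output, and ML estimation becomes non-convex. For one output, the problem has been solved [1–4]. For several outputs, Vía and Santamaría [5] proposed the BLS semidefinite relaxation. Their sufficient condition for tightness requires at least as many inputs as outputs.

The opposite case is common. For example, a large antenna array may receive a few users, each of which superimposes a weak pilot on its data [6]. For this case, [5] suggests reducing the outputs by principal component analysis when the relaxation fails, which gives up the ML criterion.

This paper shows that exact ML estimation can be tractable there, even with pilots as weak as statistical limits allow. We introduce a different relaxation, called balanced total least squares (BTLS). Consider isotropic pilots, $n\asymp N\gg m$, and a bounded channel whose modes exceed the detection threshold by a fixed margin. Up to constants, our results give the following picture.

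| Pilot energy $Na$ | Result |
|---|---|
| Below $m$ | No estimator is appreciably better than zero in the worst case (Theorem 4) |
| Above $m$ | BTLS returns the exact ML estimate with high probability (Theorem 2) |
| Below $n$ | With high probability, the BLS relaxation is not tight (Theorem 3) |

The pilot energy needed for tightness thus falls by a factor of order $n/m$. If $a$ is any fixed positive number, Theorem 2 needs no assumption on the channel.

Matrices and vectors are set in bold. We write $|\mathbf A|$ for the determinant, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_k(\cdot)$ are in decreasing order, and scalar functions act on symmetric matrices through their eigenvalues.

## 2. PROBLEM FORMULATION AND PREVIOUS WORKS

We observe $N>m$ independent real vectors
$$\mathbf y_k=\mathbf H_0^T(\mathbf x_k+\mathbf u_k)+\mathbf n_k ,$$
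where the pilots $\mathbf x_k$ are known and the channel $\mathbf H_0\in\mathbb R^{m\times n}$ is unknown. The noises are independent, zero-mean and Gaussian, with known covariances $\mathbf C_{\mathbf u},\mathbf C_{\mathbf n}\succ\mathbf 0$. Whitening replaces $\mathbf H_0$ by $\mathbf C_{\mathbf u}^{1/2}\mathbf H_0\mathbf C_{\mathbf n}^{-1/2}$, so we take both covariances to be $\mathbf I$.

Stacking the samples as rows and dividing by $\sqrt N$ gives
$$\mathbf Y=(\mathbf X+\mathbf U)\mathbf H_0+\mathbf N,$$
where $\mathbf U$ and $\mathbf N$ have i.i.d. $\mathcal N(0,1/N)$ entries. We assume $\mathbf R_{\mathbf x}=\mathbf X^T\mathbf X\succ\mathbf 0$ and define
$$a=\lambda_m(\mathbf R_{\mathbf x}),\qquad \bar a=\min(a,1),\qquad \gamma=n/N .$$
The ML estimate minimizes
$$f(\mathbf H)=\operatorname{trace}\big[(\mathbf Y-\mathbf{XH})(\mathbf I+\mathbf H^T\mathbf H)^{-1}(\mathbf Y-\mathbf{XH})^T\big]+\log|\mathbf I+\mathbf H^T\mathbf H|. \tag{1}$$

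### 2.1. Balanced Least Squares (BLS)

Let $\mathbf R=[\mathbf Y,-\mathbf X]^T[\mathbf Y,-\mathbf X]$. The relaxation of [5] is
$$\underset{\mathbf 0\preceq\mathbf M\preceq\mathbf I}{\text{minimize}}\quad \operatorname{trace}(\mathbf{RM})-\log|\mathbf M_{1,1}|\qquad\text{subject to}\quad\operatorname{trace}(\mathbf M)=n, \tag{2}$$
where $\mathbf M_{1,1}$ is the leading $n\times n$ block. It is tight when it has a solution of rank $n$. According to [5], this happens almost surely if the smallest eigenvalue of $\mathbf R_{\mathbf x}$ has multiplicity at least $n$, which is impossible for $m<n$.

**Remark 1 (Related Problems)** Semi-blind methods exploit the fact that, once the output covariance is known, pilots only have to resolve an $m\times m$ rotation [7]. A regularized semi-blind estimator for $n\asymp N$ is analyzed in [8], with fixed $m$ and a pilot length proportional to $N$. These methods do not minimize (1). The related unbalanced Procrustes problem is NP-hard [9], which suggests seeking guarantees for data drawn from the model, as [10] does for angular synchronization.

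## 3. BALANCED TOTAL LEAST SQUARES (BTLS)

### 3.1. Relaxation to a Convex Optimization Problem

TLS with input error covariance $\boldsymbol\Phi^{-1}$ fits a rank-$m$ matrix to $[\mathbf X\boldsymbol\Phi^{1/2},\mathbf Y]$ [11]. We treat $\boldsymbol\Phi$ as a variable. Define
$$\mathbf K(\boldsymbol\Phi)=\mathbf X\boldsymbol\Phi\mathbf X^T+\mathbf Y\mathbf Y^T .$$
For $x\ge1$, let $\varphi(x)=x-1-\log x$ and $q(x)=1-1/x$. Set both functions to zero for $x<1$. The BTLS problem is
$$\underset{\boldsymbol\Phi\succ\mathbf I}{\text{minimize}}\quad g(\boldsymbol\Phi)=\sum_{i=1}^m\varphi\big(\lambda_i(\mathbf K(\boldsymbol\Phi))\big)-\log|\mathbf I-\boldsymbol\Phi^{-1}|. \tag{3}$$

**Theorem 1 (ML as a TLS Solution)** For arbitrary $\mathbf Y$, the function $g$ is strictly convex and has a unique minimizer $\boldsymbol\Phi_\star$. Every $\mathbf H$ satisfies
$$f(\mathbf H)\ge\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2-g(\boldsymbol\Phi_\star). \tag{4}$$
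Let $(\lambda_i,\mathbf w_i)$ be the eigenvalues and orthonormal eigenvectors of $\mathbf K(\boldsymbol\Phi_\star)$. If $\lambda_m>\lambda_{m+1}$, then (4) is attained, and the unique ML estimate is
$$\hat{\mathbf H}=(\boldsymbol\Phi_\star-\mathbf I)\,\mathbf X^T\Big(\sum_{i=1}^m q(\lambda_i)\mathbf w_i\mathbf w_i^T\Big)\mathbf Y. \tag{5}$$
It coincides with the TLS estimate for the input error covariance $\boldsymbol\Phi_\star^{-1}$.

**Remark 2 (Relation to Factor Analysis)** The sum in (3) comes from the profile likelihood of factor analysis and probabilistic PCA [12, 13]. Its convexity was exploited by Khamaru and Mazumder [14]. In factor analysis the noise covariance is a parameter to be estimated, and the objective is a difference of convex functions. Here $\boldsymbol\Phi$ is a dual variable, and the entire objective is convex.

**Remark 3 (Single Input)** For $m=1$, BTLS is tight with probability one. Indeed, $\lambda_1=\lambda_2$ and interlacing imply $\lambda_1=\lambda_1(\mathbf{YY}^T)$. A principal eigenvector of $\mathbf{YY}^T$ must then be orthogonal to the pilot, which has probability zero.

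### 3.2. Main Results

The proofs of all four theorems are in Section 4.

**Theorem 2 (Tightness of BTLS)** For every $\gamma_0\ge1$ and $\kappa\in(0,1]$ there is a constant $C$ with the following property. Suppose that
$$m\le n\le\gamma_0N,\qquad N\bar a\ge Cm,$$
and that at least one of these conditions holds:

- **(A)** $a\ge\kappa$;
- **(B)** $\lambda_m(\mathbf H_0\mathbf H_0^T)\ge\sqrt{n/N}+\kappa$.

Then, with probability at least $1-Ce^{-N\bar a/C}$, we have $\lambda_m-\lambda_{m+1}\ge1/C$. In particular, (5) is the unique global ML estimate.

**Remark 4 (Assumptions)** No upper bound is imposed on the norms or condition numbers of $\mathbf H_0$ and $\mathbf R_{\mathbf x}$. Under (A), the channel may be rank deficient or zero. The level $\sqrt{n/N}$ in (B) is the usual threshold above which a mode separates from the noise spectrum [15, 16].

**Remark 5 (Computation)** Problem (3) has $m(m+1)/2$ variables, and one singular value decomposition gives the value and a subgradient of $g$. The eigenvalue gap can be checked on the data, so it certifies global optimality without knowledge of $\mathbf H_0$.

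**Theorem 3 (Failure of the BLS Relaxation)** For every $\gamma_0\ge1$ and $h>0$ there is a constant $C$ with the following property. Suppose that
$$1/\gamma_0\le n/N\le\gamma_0,\qquad N\ge Cm,\qquad\|\mathbf H_0\|\le h,\qquad\mathbf R_{\mathbf x}\preceq\mathbf I/C .$$
Then, with probability at least $1-Ce^{-N/C}$, problem (2) has no solution of rank $n$.

**Theorem 4 (Necessary Pilot Energy)** Let $m\le n$ and $\mathbf R_{\mathbf x}=a\mathbf I$. Let $\mathbf H_0=h\,\mathbf O[\mathbf I,\mathbf 0]$, where $h>0$ is known and $\mathbf O$ is a uniformly distributed $m\times m$ orthogonal matrix. Every estimator satisfies
$$\mathbb E\|\hat{\mathbf H}-\mathbf H_0\|_F^2\ge\Big(1-\frac{3Na}{m}\Big)\|\mathbf H_0\|_F^2 .$$

**Remark 6 (Optimal Order)** For large $h$, these channels satisfy (B). On this class, and for $a\le 1$, the pilot energy that makes BTLS exact is within a constant factor of the energy needed for any useful estimate.

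## 4. PROOFS

### 4.1. Duality and Proof of Theorem 1

For any $\mathbf S\succeq\mathbf 0$ of size greater than $m$,
$$\sum_{i=1}^m\varphi(\lambda_i(\mathbf S))=\max_{\substack{\mathbf 0\preceq\mathbf Z\prec\mathbf I\\ \operatorname{rank}\mathbf Z\le m}}\ \operatorname{trace}(\mathbf{SZ})+\log|\mathbf I-\mathbf Z|. \tag{6}$$
To see this, use $\operatorname{trace}(\mathbf{SZ})\le\sum_i\lambda_i(\mathbf S)\lambda_i(\mathbf Z)$, where equality holds exactly when the two matrices share an ordered eigenbasis. The function $xz+\log(1-z)$ has maximum $\varphi(x)$ on $[0,1)$, attained only at $z=q(x)$. Hence the maximizers in (6) are the matrices $\sum_{i\le m}q(\lambda_i(\mathbf S))\mathbf v_i\mathbf v_i^T$, where $(\mathbf v_i)$ is an ordered eigenbasis of $\mathbf S$.

By (6), the first term of $g$ is convex. The second is the trace of a strictly convex function of $\boldsymbol\Phi$. Both terms are nonnegative. The first diverges as $\|\boldsymbol\Phi\|\to\infty$, and the second diverges as $\lambda_m(\boldsymbol\Phi)\downarrow1$. Thus a unique minimizer exists.

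From now on, write $\boldsymbol\Phi=\boldsymbol\Phi_\star$, $\mathbf K=\mathbf K(\boldsymbol\Phi_\star)$ and $\tilde{\mathbf X}=\mathbf X\boldsymbol\Phi^{1/2}$.

**Lemma 1 (Balance Equation)** There is a matrix $\mathbf Q$, commuting with $\mathbf K$ and satisfying $\mathbf 0\preceq\mathbf Q\preceq q(\mathbf K)$, such that
$$\tilde{\mathbf X}^T\mathbf Q\tilde{\mathbf X}=(\boldsymbol\Phi-\mathbf I)^{-1}. \tag{7}$$
It equals $q(\mathbf K)$ on eigenspaces with eigenvalue above $\lambda_{m+1}$ and vanishes on those with eigenvalue below $\lambda_m$. Moreover, $\lambda_m>1$, and every $t\ge\max(1,\lambda_{m+1})$ satisfies
$$\tilde{\mathbf X}^T\tilde{\mathbf X}\preceq t\mathbf I+(\boldsymbol\Phi-\mathbf I)^{-1},\qquad\|\boldsymbol\Phi\|\le(t+1)/\bar a. \tag{8}$$

*Proof.* Near $\mathbf S=\mathbf K$, the maximum in (6) can be restricted to a compact set. By Danskin's theorem, its subdifferential is the convex hull of the maximizers. Optimality of $\boldsymbol\Phi$ therefore gives an element $\mathbf Q$ of this hull with
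$$\mathbf X^T\mathbf Q\mathbf X=(\boldsymbol\Phi-\mathbf I)^{-1}-\boldsymbol\Phi^{-1}.$$
This is (7), and the stated structure is inherited from the maximizers. Equation (7) forces $\operatorname{rank}\mathbf Q\ge m$, so $\lambda_m>1$.

Since $x(1-q(x))=1$ for $x\ge1$, we have $(\mathbf I-\mathbf Q)^{1/2}\mathbf K(\mathbf I-\mathbf Q)^{1/2}\preceq t\mathbf I$. Together with $\tilde{\mathbf X}\tilde{\mathbf X}^T\preceq\mathbf K$, this gives $\tilde{\mathbf X}^T(\mathbf I-\mathbf Q)\tilde{\mathbf X}\preceq t\mathbf I$, which is the first bound in (8). Evaluating it on a principal eigenvector of $\boldsymbol\Phi$ gives $a\|\boldsymbol\Phi\|\le t+(\|\boldsymbol\Phi\|-1)^{-1}$. Thus either $\|\boldsymbol\Phi\|\le2$ or $\|\boldsymbol\Phi\|\le(t+1)/a$. ∎

To prove (4), put
$$\bar{\mathbf D}=[\tilde{\mathbf X},\mathbf Y],\qquad\mathbf L=[\boldsymbol\Phi^{-1/2},\mathbf H],\qquad\mathbf Z(\mathbf H)=\mathbf L^T(\mathbf I+\mathbf{HH}^T)^{-1}\mathbf L .$$
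The matrix $\mathbf Z(\mathbf H)$ is feasible in (6), because $\mathbf{LL}^T\prec\mathbf I+\mathbf{HH}^T$. Also,
$$\bar{\mathbf D}\mathbf L^T=\mathbf X+\mathbf{YH}^T,\qquad|\mathbf I-\mathbf Z(\mathbf H)|=\frac{|\mathbf I-\boldsymbol\Phi^{-1}|}{|\mathbf I+\mathbf{HH}^T|}.$$
The row spaces of $[\mathbf I,\mathbf H]$ and $[-\mathbf H^T,\mathbf I]$ are orthogonal complements. Hence
$$f(\mathbf H)=\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2+\log|\mathbf I-\boldsymbol\Phi^{-1}|-\operatorname{trace}\big(\bar{\mathbf D}^T\bar{\mathbf D}\mathbf Z(\mathbf H)\big)-\log|\mathbf I-\mathbf Z(\mathbf H)|.$$
Since $\bar{\mathbf D}^T\bar{\mathbf D}$ and $\mathbf K$ have the same nonzero eigenvalues, (6) gives (4).

Now suppose $\lambda_m>\lambda_{m+1}$. Then $\mathbf Q$ is the sum in (5), and (6) has a unique maximizer $\mathbf Z_\star$ for $\mathbf S=\bar{\mathbf D}^T\bar{\mathbf D}$. The singular value decomposition of $\bar{\mathbf D}$ shows that
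$$(\mathbf I-\mathbf Z_\star)^{-1}=\mathbf I+\bar{\mathbf D}^T\mathbf Q\bar{\mathbf D}.$$
The matrix $\bar{\mathbf D}^T\mathbf Q\bar{\mathbf D}$ has rank $m$ and the invertible leading block (7), so it is determined by its first block row. Comparing first block rows gives
$$\bar{\mathbf D}^T\mathbf Q\bar{\mathbf D}=\mathbf L^T(\mathbf I-\boldsymbol\Phi^{-1})^{-1}\mathbf L\qquad\text{for }\mathbf H=\hat{\mathbf H}.$$
The matrix inversion lemma now yields $\mathbf Z_\star=\mathbf Z(\hat{\mathbf H})$, so $\hat{\mathbf H}$ attains (4).

Any ML estimate must satisfy $\mathbf Z(\mathbf H)=\mathbf Z_\star$. The range of $\mathbf Z(\mathbf H)$ determines $\mathbf H$, which proves uniqueness. Finally, the rows of $[\boldsymbol\Phi^{-1/2},\hat{\mathbf H}]$ span the principal right singular subspace of $\bar{\mathbf D}$, which characterizes the TLS estimate. ∎

### 4.2. The Noise Spectrum

Assume $m\le n\le\gamma_0N$ and $N\ge2m$. Rotating the outputs leaves $\mathbf K$ unchanged, so take $\mathbf H_0=[\mathbf H_1,\mathbf 0]$ with $\mathbf H_1$ square. Partition $\mathbf Y=[\mathbf Y_1,\mathbf Y_2]$ accordingly. Then
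$$\mathbf K=\mathbf W+\mathbf{DD}^T,\qquad\mathbf W=\mathbf Y_2\mathbf Y_2^T,\qquad\mathbf D=[\tilde{\mathbf X},\mathbf Y_1],$$
and
$$\mathbf Y_1=\mathbf{XH}_1+\mathbf E(\mathbf I+\mathbf H_1^T\mathbf H_1)^{1/2}.$$
Here $\mathbf E$ and $\mathbf Y_2$ are independent and have i.i.d. $\mathcal N(0,1/N)$ entries.

Let $\mathbf V\in\mathbb R^{N\times2m}$ be an orthonormal basis of the range of $[\mathbf X,\mathbf Y_1]$. Although $\mathbf D$ depends on $\mathbf W$ through $\boldsymbol\Phi$, its range is that of $\mathbf V$, which is independent of $\mathbf W$.

Let $\nu$ be the Marchenko–Pastur law for the $N\times N$ Gram matrix of $\gamma N$ such Gaussian columns [17]. Its support lies in $[0,b]$, with upper edge $b=(1+\sqrt\gamma)^2$. For $x>b$, define $\theta(x)>\sqrt\gamma$ by $x=(1+\theta)(1+\gamma/\theta)$. Then
$$\int\frac{d\nu(u)}{x-u}=\frac1{1+\theta(x)},\qquad x-b=\frac{(\theta(x)-\sqrt\gamma)^2}{\theta(x)}. \tag{9}$$
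Write $\mu_j=\operatorname{trace}(\mathbf W^j)/N$ and $\nu_j=\int u^jd\nu$. Let $\boldsymbol\Pi_{\mathbf X}$ be the projector onto the range of $\mathbf X$.

**Lemma 2 (Typical Noise)** Let $0<\varepsilon\le\delta\le1/2$ and $\omega=b+\delta$. There is $C=C(\gamma_0,\delta)$ such that, if $N\varepsilon^2\ge Cm$, the following hold with probability at least $1-Ce^{-N\varepsilon^2/C}$:

1. $\|\boldsymbol\Pi_{\mathbf X}\mathbf E\|\le\varepsilon$ and $\|\mathbf E^T\mathbf E-\mathbf I\|\le\varepsilon$.
2. $\|\mathbf W\|\le\omega$, and $\lambda_{m+1}(\mathbf W)\ge b-\delta$ if $\gamma\ge\delta$.
3. For all $j\ge0$, $\ \|\mathbf V^T\mathbf W^j\mathbf V-\mu_j\mathbf I\|\le\varepsilon j\omega^j$ and $|\mu_j-\nu_j|\le\delta j\omega^j$.

*Proof.* For $k\ge l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ [18]. This gives item 1 and $\|\mathbf W\|\le\omega$.

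When $N/m$ is large, the spectral distribution of $\mathbf W$ is within any prescribed bounded-Lipschitz distance of $\nu$, except with probability exponentially small in $N$ [17, 19]. This is uniform in $\gamma\le\gamma_0$. For $\delta\le\gamma\le\gamma_0$, the mass $\nu([b-\delta/2,b])$ is bounded below, which gives the rest of item 2. We also obtain $|\mu_j-\nu_j|\le\delta$ for $j\le1/\delta$. For larger $j$, the claimed bound holds because both moments lie in $[0,\omega^j]$.

Finally, condition on $\mathbf V$ and on the eigenvalues of $\mathbf W$. For a fixed unit vector $\mathbf z$, the variable $\mathbf z^T\mathbf V^T\mathbf W^j\mathbf V\mathbf z$ has mean $\mu_j$ and is a $2\omega^j$-Lipschitz function of a uniform point on the sphere. By concentration on the sphere [20], it deviates by more than $\varepsilon j\omega^j/2$ with probability at most $2e^{-cN\varepsilon^2j^2}$, where $c$ is an absolute constant. Take a union bound over $j\ge1$ and over a $1/4$-net of at most $9^{2m}$ vectors. ∎

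Throughout the proof of Theorem 2, we work on this event with
$$\varepsilon=\delta\sqrt{\bar a}.$$
We first fix a small $\eta\in(0,1/2]$, depending on $\gamma_0$ and $\kappa$ as specified in Section 4.4. We then take $\delta\le\eta/2$ sufficiently small, and choose $C$ last. The constants in $O(\cdot)$, and positive constants denoted by $c$, depend only on $\gamma_0$ and $\eta$. Matrix errors are in spectral norm.

For $t\ge b+\eta$, define
$$\mathbf G=(t\mathbf I-\mathbf W)^{-1},\qquad s=N/\operatorname{trace}(\mathbf G).$$
The ratio $\omega/t$ is bounded away from one, so $\|\mathbf G\|=O(1/t)$. Expanding in powers of $\mathbf W$, and using item 3 with (9) and its derivative, gives
$$s\mathbf V^T\mathbf G\mathbf V=\mathbf I+O(\varepsilon),\qquad s=(1+\theta(t))(1+O(\delta)), \tag{10}$$
$$\mathbf V^T\mathbf G^2\mathbf V=\frac{\mathbf I}{(1+\theta(t))^2\,(1-\gamma/\theta(t)^2)}+O(\delta). \tag{11}$$
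Since $\theta(t)-\sqrt\gamma\ge t-b$, for small $\delta$ we also have
$$1+\sqrt\gamma+ct\le s\le t. \tag{12}$$
Lastly, Sylvester's law of inertia shows that, for any $\mathbf A$ with at least $k$ columns,
$$\lambda_k(\mathbf W+\mathbf{AA}^T)-t\quad\text{and}\quad\lambda_k(\mathbf A^T\mathbf G\mathbf A)-1\quad\text{have the same sign}. \tag{13}$$

We will prove that $\lambda_{m+1}<b+\eta$ and $\lambda_m\ge b+2\eta$. Together with Lemma 2 and Theorem 1, this proves Theorem 2.

### 4.3. At Most $m$ Eigenvalues Leave the Noise Spectrum

This part uses neither (A) nor (B). Set
$$t=\max(\lambda_{m+1},\,b+\eta).$$
Our goal is $\lambda_{m+1}<t$, which forces $t=b+\eta$.

The available margin will be of order $\bar a$, which can be much smaller than the noise level $\varepsilon$. The next lemma handles this by keeping the additive error at $\varepsilon^2/\delta=\delta\bar a$.

**Lemma 3 (Resolvent Bound)** Every $\mathbf z\in\mathbb R^{2m}$ satisfies
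$$s\,\mathbf z^T(\mathbf D^T\mathbf G\mathbf D-\mathbf I)\mathbf z\le(1+O(\delta))\,\mathbf z^T\mathbf D^T\mathbf Q\mathbf D\mathbf z+O(\delta\bar a)\|\mathbf z\|^2 .$$

*Proof.* Collect the eigenvalues of $\mathbf K$ above $t$ in a diagonal matrix $\boldsymbol\Lambda$, and their orthonormal eigenvectors in $\mathbf P$. If there are none, the left side is nonpositive by (13). Otherwise, Lemma 1 gives $\mathbf Q\succeq\mathbf Pq(\boldsymbol\Lambda)\mathbf P^T$.

The columns of $\mathbf P\boldsymbol\Lambda-\mathbf{WP}=\mathbf{DD}^T\mathbf P$ lie in the range of $\mathbf V$. Hence $\mathbf P-\mathbf{WP}\boldsymbol\Lambda^{-1}=\mathbf{VB}$ with $\|\mathbf B\|\le2$. Iterating this equation gives
$$\mathbf P=\sum_{j\ge0}\mathbf W^j\mathbf{VB}\boldsymbol\Lambda^{-j}. \tag{14}$$
Decompose $\mathbf z$ orthogonally as
$$\mathbf z=\mathbf z_0+\mathbf z_1,\qquad\mathbf P^T\mathbf D\mathbf z_0=\mathbf 0,\qquad\mathbf z_1=\mathbf D^T\mathbf P\boldsymbol\alpha .$$

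*Step 1: terms involving $\mathbf z_0$.* Equation (14) and item 3 of Lemma 2 give
$$\mathbf P^T\mathbf V=\boldsymbol\Delta_0\mathbf B^T+O(\varepsilon/t),\qquad\mathbf P^T\mathbf G\mathbf V=\boldsymbol\Delta_1\mathbf B^T+O(\varepsilon/t^2).$$
Here $\boldsymbol\Delta_0$ and $\boldsymbol\Delta_1$ are diagonal, with respective entries
$$\tfrac1N\operatorname{trace}\big[(\mathbf I-\mathbf W/\lambda_i)^{-1}\big],\qquad\tfrac1N\operatorname{trace}\big[(\mathbf I-\mathbf W/\lambda_i)^{-1}\mathbf G\big].$$
Since $\|\boldsymbol\Delta_1\boldsymbol\Delta_0^{-1}\|\le\|\mathbf G\|=O(1/t)$, it follows that
$$\mathbf P^T\mathbf G\mathbf V=\boldsymbol\Delta_1\boldsymbol\Delta_0^{-1}\mathbf P^T\mathbf V+O(\varepsilon/t^2). \tag{15}$$

The vector $\mathbf d=\mathbf{Dz}_0$ lies in the range of $\mathbf V$ and is orthogonal to $\mathbf P$. Thus $\|\mathbf d\|^2\le\|\mathbf z_0\|\|\mathbf D^T\mathbf d\|\le\sqrt t\,\|\mathbf z_0\|\|\mathbf d\|$, and (15) gives
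$$\|\mathbf P^T\mathbf G\mathbf d\|=O(\varepsilon t^{-3/2})\|\mathbf z_0\|. \tag{16}$$
Put $\mathbf r=(\mathbf I-\mathbf{PP}^T)\mathbf{Gd}$. As $\mathbf r$ is orthogonal to $\mathbf P$, we have $\mathbf r^T\mathbf K\mathbf r\le t\|\mathbf r\|^2$, that is, $\mathbf r^T\mathbf G^{-1}\mathbf r\ge\|\mathbf D^T\mathbf r\|^2$. Therefore
$$\begin{aligned}\mathbf d^T\mathbf G\mathbf d&=2\mathbf r^T\mathbf D\mathbf z_0-\mathbf r^T\mathbf G^{-1}\mathbf r+(\mathbf{Gd}-\mathbf r)^T\mathbf G^{-1}(\mathbf{Gd}-\mathbf r)\\&\le\|\mathbf z_0\|^2+t\|\mathbf P^T\mathbf G\mathbf d\|^2 .\end{aligned}$$
By (16) and $s\le t$,
$$s\,\mathbf z_0^T(\mathbf D^T\mathbf G\mathbf D-\mathbf I)\mathbf z_0\le O(\varepsilon^2)\|\mathbf z_0\|^2. \tag{17}$$
For the cross term, use $\mathbf{Dz}_1=\mathbf P(\boldsymbol\Lambda-t\mathbf I)\boldsymbol\alpha+\mathbf G^{-1}\mathbf P\boldsymbol\alpha$ and $\mathbf P^T\mathbf d=\mathbf 0$. Then (16) gives
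$$s\,|\mathbf d^T\mathbf G\mathbf D\mathbf z_1|\le O(\varepsilon)\|\mathbf z_0\|\|\boldsymbol{\Lambda\alpha}\|\le\delta\|\boldsymbol{\Lambda\alpha}\|^2+O(\delta\bar a)\|\mathbf z_0\|^2. \tag{18}$$

*Step 2: the term in $\mathbf z_1$.* Define
$$\boldsymbol\Theta=\theta(\boldsymbol\Lambda),\qquad\boldsymbol\Xi=\mathbf I-\gamma\boldsymbol\Theta^{-2},\qquad\mathbf F=\mathbf B(\mathbf I+\gamma\boldsymbol\Theta^{-1}).$$
Denote the diagonal entries of $\boldsymbol\Theta$ and $\boldsymbol\Xi$ by $\theta_i$ and $\xi_i$. Use (14) again, now replacing $\mathbf V^T\mathbf W^j\mathbf V$ by $\nu_j\mathbf I$. This gives $\mathbf V^T\mathbf P=\mathbf F+O(\delta)$ and $\mathbf I=\mathbf P^T\mathbf P=\mathbf S+O(\delta)$, where
$$S_{ik}=(\mathbf B^T\mathbf B)_{ik}\int\frac{\lambda_i\lambda_k\,d\nu(u)}{(\lambda_i-u)(\lambda_k-u)}=\frac{(\mathbf F^T\mathbf F)_{ik}}{1-\gamma/(\theta_i\theta_k)} .$$
The last equality follows from (9) and $\lambda_i-\lambda_k=(\theta_i-\theta_k)(1-\gamma/(\theta_i\theta_k))$, and extends by continuity to equal eigenvalues. Hence
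$$\mathbf F^T\mathbf F=\mathbf S-\gamma\boldsymbol\Theta^{-1}\mathbf S\boldsymbol\Theta^{-1}=\boldsymbol\Xi+O(\delta).$$
This is the overlap formula of [16], in a form that is uniform over perturbations with range in $\mathbf V$.

Set $\boldsymbol\beta=(\mathbf I+\boldsymbol\Theta)\boldsymbol\alpha$. Then $\|\boldsymbol{\Lambda\alpha}\|$ and $s\|\boldsymbol\alpha\|$ are $O(\|\boldsymbol\beta\|)$. Moreover,
$$\mathbf{Dz}_1=\mathbf{VF}\boldsymbol\beta,\qquad\mathbf P^T\mathbf{Dz}=\mathbf P^T\mathbf{Dz}_1=(\boldsymbol\Xi+O(\delta))\boldsymbol\beta,\qquad\|\mathbf z_1\|^2=\boldsymbol\alpha^T\mathbf P^T\mathbf{Dz}_1 .$$
Together with (10), these identities yield
$$s\,\mathbf z_1^T(\mathbf D^T\mathbf G\mathbf D-\mathbf I)\mathbf z_1=\sum_i\xi_i\Big(1-\frac s{1+\theta_i}\Big)\beta_i^2+O(\delta)\|\boldsymbol\beta\|^2, \tag{19}$$
$$\mathbf z^T\mathbf D^T\mathbf Q\mathbf D\mathbf z\ge\sum_iq(\lambda_i)\xi_i^2\beta_i^2-O(\delta)\|\boldsymbol\beta\|^2. \tag{20}$$
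The sum in (19) is at most the sum in (20), because
$$(1+\theta_i)\big(1-q(\lambda_i)\xi_i\big)=1-\xi_i+\frac\gamma{\theta_i}+\xi_i\frac{1+\theta_i}{\lambda_i}\le1+\frac\gamma{\theta_i}\le1+\sqrt\gamma\le s .$$
Also, $q(\lambda_i)\xi_i^2\ge c$, since $\lambda_i>b+\eta$. For small $\delta$, (20) therefore implies $\|\boldsymbol\beta\|^2=O(\mathbf z^T\mathbf D^T\mathbf Q\mathbf D\mathbf z)$. Adding (17), twice (18), and (19) proves the lemma. ∎

We now exhibit an $m$-dimensional subspace on which $\mathbf D^T\mathbf G\mathbf D-\mathbf I$ is negative definite. Let $\boldsymbol\Gamma=\boldsymbol\Phi^{-1}$. For nonzero $\mathbf v\in\mathbb R^m$, put
$$\mathbf p=-\boldsymbol\Phi^{1/2}\mathbf H_1\mathbf v,\qquad\mathbf z=\begin{bmatrix}\mathbf p\\\mathbf v\end{bmatrix},\qquad\sigma^2=\|\mathbf v\|^2+\|\mathbf H_1\mathbf v\|^2=\|\mathbf v\|^2+\mathbf p^T\boldsymbol\Gamma\mathbf p .$$
The second bound in (8) gives
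$$\bar a\|\mathbf p\|^2\le(t+1)\sigma^2. \tag{21}$$
We can write $\mathbf{Dz}=\mathbf d+\mathbf e$, where
$$\mathbf d=\tilde{\mathbf X}(\mathbf I-\boldsymbol\Gamma)\mathbf p,\qquad\mathbf e=\mathbf E(\mathbf I+\mathbf H_1^T\mathbf H_1)^{1/2}\mathbf v .$$
Both vectors lie in the range of $\mathbf V$.

Apply Lemma 3 to the vector with blocks $(\mathbf I-\boldsymbol\Gamma)\mathbf p$ and $\mathbf 0$. By (7), $\mathbf d^T\mathbf Q\mathbf d=\mathbf p^T\boldsymbol\Gamma(\mathbf I-\boldsymbol\Gamma)\mathbf p\le\sigma^2$. Using (21), we obtain
$$s\,\mathbf d^T\mathbf G\mathbf d\le s\|(\mathbf I-\boldsymbol\Gamma)\mathbf p\|^2+\mathbf p^T\boldsymbol\Gamma(\mathbf I-\boldsymbol\Gamma)\mathbf p+O(\delta t)\sigma^2 .$$
The first bound in (8) gives $\|\mathbf d\|^2\le(t+1)\|\mathbf p\|^2$. Item 1 of Lemma 2, (10) and (21) then imply
$$s\,|\mathbf d^T\mathbf G\mathbf e|\le O(\varepsilon)\|\mathbf d\|\sigma\le O(\delta t)\sigma^2,\qquad s\,\mathbf e^T\mathbf G\mathbf e\le(1+O(\delta))\sigma^2 .$$
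Summing these bounds and subtracting $s\|\mathbf z\|^2$ gives
$$\begin{aligned}s\,\mathbf z^T(\mathbf D^T\mathbf G\mathbf D-\mathbf I)\mathbf z&\le-(s-1)\big[\|\mathbf v\|^2+\mathbf p^T\boldsymbol\Gamma(2\mathbf I-\boldsymbol\Gamma)\mathbf p\big]+O(\delta t)\sigma^2\\&\le-\big(s-1-O(\delta t)\big)\sigma^2 .\end{aligned}$$
By (12), this is negative for small $\delta$, uniformly in $t$. Thus $\lambda_{m+1}(\mathbf D^T\mathbf G\mathbf D)<1$, and (13) gives $\lambda_{m+1}<t$. We conclude that $\lambda_{m+1}<b+\eta$.

### 4.4. At Least $m$ Eigenvalues Leave the Noise Spectrum

*Under (B).* Choose $t$ so that $\theta(t)=\sqrt\gamma+\kappa/2$. By (9), $t\ge b+2\eta$ whenever $\eta\le\kappa^2/(8\sqrt{\gamma_0}+8)$. Item 1 of Lemma 2 gives
$$\mathbf Y_1^T\mathbf Y_1\succeq\mathbf Y_1^T(\mathbf I-\boldsymbol\Pi_{\mathbf X})\mathbf Y_1\succeq(1-2\varepsilon)(1+\sqrt\gamma+\kappa)\mathbf I .$$
For small $\delta$, (10) implies $\mathbf Y_1^T\mathbf G\mathbf Y_1\succ\mathbf I$. Since $\mathbf K\succeq\mathbf W+\mathbf Y_1\mathbf Y_1^T$, (13) gives $\lambda_m>t\ge b+2\eta$.

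*Under (A).* Suppose that $\tau=\lambda_m<b+2\eta$. Applying (8) at level $\tau$ gives
$$(\boldsymbol\Phi-\mathbf I)^{-1}\succeq c_1\mathbf I,\qquad c_1=\frac{\kappa}{(1+\sqrt{\gamma_0})^2+2}.$$
At most $m-1$ eigenvalues of $\mathbf K$ exceed $\tau$. Choose a unit vector $\mathbf p$ such that $\tilde{\mathbf X}\mathbf p$ is orthogonal to their eigenvectors. By Lemma 1, the projection of $\tilde{\mathbf X}\mathbf p$ onto the $\tau$-eigenspace has squared norm at least $c_1/q(\tau)$. Normalizing this projection gives a unit vector $\mathbf w$ with
$$\mathbf{Kw}=\tau\mathbf w,\qquad q(\tau)\|\mathbf D^T\mathbf w\|^2\ge c_1 .$$

Since $\|\mathbf D^T\mathbf w\|^2\le\tau$, we have $\tau-1\ge c_1$. Taking $\eta\le c_1/4$ forces $b-1\ge c_1/2$. Hence $\gamma\ge\gamma_1$, where $\gamma_1>0$ depends only on $c_1$. For $\delta\le\gamma_1$, item 2 of Lemma 2 gives $\tau\ge b-\delta$.

The vector $\mathbf d=(\tau\mathbf I-\mathbf W)\mathbf w=\mathbf{DD}^T\mathbf w$ lies in the range of $\mathbf V$, and $\|\mathbf d\|\ge\mathbf w^T\mathbf d\ge c_1$. Take $t=b+3\eta$. Every $u\in[0,\omega]$ satisfies $|\tau-u|\le t-u$, so $\|\mathbf{Gd}\|\le1$.

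On the other hand, (9) gives
$$1-\gamma/\theta(t)^2\le2\sqrt{3\eta/\theta(t)}\le2\sqrt{3\eta}\,\gamma_1^{-1/4}.$$
Thus (11) yields $\|\mathbf{Gd}\|^2\ge c_1^2\big(c_2\eta^{-1/2}-O(\delta)\big)$, where $c_2>0$ depends only on $\gamma_0$ and $\kappa$. Choosing $\eta$ small, and then $\delta$ small, gives a contradiction.

In both cases $\lambda_m\ge b+2\eta$. With Section 4.3, this gives $\lambda_m-\lambda_{m+1}>\eta$ and completes the proof of Theorem 2. ∎

### 4.5. Proof of Theorem 3

Apply Lemma 2 with $\varepsilon=\delta=1/(2\gamma_0)$. On its event, $\|\mathbf Y\|$ is bounded in terms of $\gamma_0$ and $h$, and
$$\lambda_{m+1}(\mathbf Y^T\mathbf Y)\ge b-\delta\ge1+2\gamma_0^{-1/2}. \tag{22}$$

Suppose that (2) has a solution $\mathbf M$ of rank $n$. It is an orthogonal projector with $\mathbf M_{1,1}\succ\mathbf 0$. Its range is therefore spanned by $[\mathbf I,\mathbf H^T]^T$ for some $\mathbf H$, and $\mathbf M_{1,1}^{-1}=\mathbf I+\mathbf H^T\mathbf H$.

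By first-order optimality, $\mathbf M$ minimizes $\operatorname{trace}(\mathbf{JM}')$ over feasible $\mathbf M'$, where
$$\mathbf J=\begin{bmatrix}\mathbf Y^T\mathbf Y-\mathbf I-\mathbf H^T\mathbf H&-\mathbf Y^T\mathbf X\\-\mathbf X^T\mathbf Y&\mathbf R_{\mathbf x}\end{bmatrix}.$$
Hence the kernel of $\mathbf M$ is an invariant subspace of $\mathbf J$ carrying its $m$ largest eigenvalues. Write $\mathbf J[-\mathbf H,\mathbf I]^T=[-\mathbf H,\mathbf I]^T\mathbf T$. The two block rows read
$$\mathbf H^T\mathbf H\mathbf H^T=(\mathbf Y^T\mathbf Y-\mathbf I)\mathbf H^T+\mathbf Y^T\mathbf X-\mathbf H^T\mathbf T,\qquad\mathbf T=\mathbf R_{\mathbf x}+\mathbf X^T\mathbf Y\mathbf H^T .$$
As $\|\mathbf X\|\le1$, they imply $\|\mathbf H\|^3\le C_1(1+\|\mathbf H\|^2)$. Thus $\|\mathbf H\|$ is bounded, and
$$\lambda_1(\mathbf J)\le\|\mathbf T\|\le C_2\|\mathbf X\|\le C_2/\sqrt C,$$
where $C_1$ and $C_2$ depend only on $\gamma_0$ and $h$.

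However, $\mathbf H^T\mathbf H$ has rank at most $m$. Interlacing and (22) give $\lambda_1(\mathbf J)\ge2\gamma_0^{-1/2}$, a contradiction for large $C$. ∎

### 4.6. Proof of Theorem 4

The covariance of the observations does not depend on $\mathbf O$. Comparing with the zero-mean Gaussian law of the same covariance bounds the mutual information:
$$I(\mathbf O;\mathbf Y)\le\frac{Na}2\operatorname{trace}\big[\mathbf H_0^T\mathbf H_0(\mathbf I+\mathbf H_0^T\mathbf H_0)^{-1}\big]\le\frac{Nam}2 .$$

A standard Gaussian $m\times m$ matrix has polar decomposition $\mathbf{OS}$, with independent factors and $\mathbb E\mathbf S=\rho\mathbf I$. Since $\mathbb E\operatorname{trace}(\mathbf S^2)=m^2$ and $\mathbb E\operatorname{trace}(\mathbf S^4)=m^2(2m+1)$, Hölder's inequality gives $\rho^2\ge m/3$. By Jensen's inequality, every fixed $\mathbf A$ satisfies
$$\mathbb E\,e^{\rho\operatorname{trace}(\mathbf A^T\mathbf O)}\le e^{\|\mathbf A\|_F^2/2}.$$

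Let $\bar{\mathbf O}=\mathbb E[\mathbf O\mid\mathbf Y]$. Apply the variational formula for relative entropy with $\mathbf A=\rho\bar{\mathbf O}$. It shows that the relative entropy of the posterior with respect to the prior is at least $\rho^2\|\bar{\mathbf O}\|_F^2/2$. Averaging over $\mathbf Y$ gives $\mathbb E\|\bar{\mathbf O}\|_F^2\le3Na$. The minimum mean square error is therefore
$$h^2\big(m-\mathbb E\|\bar{\mathbf O}\|_F^2\big)\ge h^2(m-3Na).\qquad∎$$

## 5. CONCLUSIONS

Choosing the TLS input covariance by a convex program gives a certificate of global ML optimality for linear systems with noisy inputs. For $m\le n=O(N)$, the certificate holds with high probability once $N\min(a,1)$ exceeds a constant multiple of $m$, provided that $a$ is bounded below or all channel modes exceed the detection threshold by a fixed margin. In the latter case, for isotropic pilots with $a\le1$, this matches the statistical limit up to a constant. For bounded channels and $n\asymp N\gg m$, BLS needs a pilot energy larger by a factor of order $n/m$.

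The constants have not been optimized. The analysis leaves open unbounded $n/N$, and the case in which the pilot power vanishes while some channel mode is at or below the detection threshold.

## 6. REFERENCES

[1] A. Wiesel, Y. C. Eldar, and A. Beck, "Maximum likelihood estimation in linear models with a Gaussian model matrix," *IEEE Signal Processing Letters*, vol. 13, 2006.

[2] A. Wiesel, Y. C. Eldar, and A. Yeredor, "Linear regression with Gaussian model uncertainty: Algorithms and bounds," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[3] J. Vía and I. Santamaría, "Balanced least squares: Linear model estimation with noisy inputs," in *IEEE CAMSAP*, 2015.

[4] R. Guo, J. Zhu, X. Jiang, and F. Qu, "Fast and efficient implementation of the maximum likelihood estimation for the linear regression with Gaussian model uncertainty," arXiv:2507.11249, 2025.

[5] J. Vía and I. Santamaría, "Balanced least squares: Estimation in linear systems with noisy inputs and multiple outputs," in *IEEE Workshop on Statistical Signal Processing*, 2016.

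[6] S. He, J. K. Tugnait, and X. Meng, "On superimposed training for MIMO channel estimation and symbol detection," *IEEE Transactions on Signal Processing*, vol. 55, 2007.

[7] A. K. Jagannatham and B. D. Rao, "Whitening-rotation-based semi-blind MIMO channel estimation," *IEEE Transactions on Signal Processing*, vol. 54, 2006.

[8] X. Zhang, A. Kammoun, and M.-S. Alouini, "Semi-blind channel estimation for dynamic NTN systems via spiked random matrix theory," arXiv:2608.25694, 2026.

[9] K. Shu, "The unbalanced Procrustes problem is NP-hard," arXiv:2612.01913, 2026.

[10] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Mathematical Programming*, vol. 163, 2017.

[11] G. H. Golub and C. F. Van Loan, "An analysis of the total least squares problem," *SIAM Journal on Numerical Analysis*, vol. 17, 1980.

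[12] K. G. Jöreskog, "Some contributions to maximum likelihood factor analysis," *Psychometrika*, vol. 32, 1967.

[13] M. E. Tipping and C. M. Bishop, "Probabilistic principal component analysis," *Journal of the Royal Statistical Society B*, vol. 61, 1999.

[14] K. Khamaru and R. Mazumder, "Computation of the maximum likelihood estimator in low rank factor analysis," arXiv:1801.05935, 2018.

[15] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Annals of Probability*, vol. 33, 2005.

[16] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Advances in Mathematics*, vol. 227, 2011.

[17] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Mathematics of the USSR-Sbornik*, vol. 1, 1967.

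[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electronic Communications in Probability*, vol. 5, 2000.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
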